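# Saddle-to-Saddle Dynamics in High Dimension: From Jumps to Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, gradient flow over a diagonal linear network with vanishing initialisation jumps between saddles of the loss. We determine what this process becomes on Gaussian data when the number of samples is proportional to the dimension. The training error, the test error and the joint law of the coordinates converge to limits given by a scalar mean-field algorithm, whatever the speed at which the initialisation vanishes. The limit has no plateau, and at almost every time a positive fraction of the irrelevant features is active. Although the training is deterministic, the active coordinates locally perform Brownian motions, with a diffusion constant that is an explicit function of the sparsity and of the slope of the learning curve. The proof replaces the design matrix by an operator on a Gaussian space and uses monotonicity in place of the Lipschitz continuity on which dynamical mean-field theorems usually rely.

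## 1 Introduction

Neural networks trained from a small initialisation often learn in stages: long plateaus of the loss are separated by sudden drops. Diagonal linear networks are the model in which this behaviour is best understood. After the work of Berthier [2], Pesme and Flammarion [1] proved that, for any dataset in general position, gradient flow converges to a piecewise constant process as the initialisation vanishes. They also gave an algorithm for all its saddles and jump times.

This leaves a statistical question open: **what does the algorithm output on a large random dataset?** Under a restricted isometry condition and a gap condition on the signal, it learns the true coordinates one after the other [1, Proposition 2]. These conditions exclude the standard regime of high-dimensional statistics, in which the dimension, the sample size and the sparsity are proportional. In that regime the risk and the false discoveries of the Lasso are known exactly [7, 8]. To our knowledge, no such result was available for the saddle-to-saddle process.

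Two obstacles stand in the way. Rigorous dynamical mean-field theory [9, 10] treats Lipschitz dynamics over bounded times, whereas here the training time diverges and the limiting iterates are discontinuous functions of the data. The compactness argument of [1] copes with jumps through a bound on the length of the trajectory, but we will see that the normalised length diverges with the dimension.

### 1.1 Informal statement of the main result

**Theorem 1 (Main result, informal).** *Train a diagonal linear network on $n$ Gaussian samples in dimension $d$. Let $d\to\infty$ with $n/d\to\delta$, and let the initialisation vanish at any speed. Until the data are interpolated, the coordinates of the predictor are asymptotically distributed as one scalar process, computed by Algorithm 1. The limiting training error $\ell(t)$ is strictly decreasing. At almost every time, the fraction $\rho_t$ of active coordinates is smaller than $\delta$, and an active coordinate locally performs a Brownian motion with variance per unit time*
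$$D_t=\frac{\delta\,|\ell'(t)|}{(\delta-\rho_t)^2}.$$

The result covers under- and overparametrised problems, with or without label noise. Section 2 gives the setting and Section 3 constructs the limit. The formal results are in Section 4, and related work is discussed in Section 5.

## 2 Problem setup and leveraging the dual gradient flow

### 2.1 Setup

**Linear regression.** We observe $x_i\sim\mathcal N(0,I_d)$ and $y_i=x_i^\top\beta^\star+\sigma\sqrt d\,\xi_i$ for $i\le n$. The $\xi_i$ are standard Gaussian, the entries of $\beta^\star$ are copies of a random variable $B$, and all these variables are independent. The factor $\sqrt d$ keeps the signal-to-noise ratio constant. The loss is $L(\beta)=\frac1{2n}\sum_i(x_i^\top\beta-y_i)^2$.

**Assumption 1.** $n/d\to\delta\in(0,\infty)$, $\ 0<\sigma^2+\mathbb EB^2<\infty$, and $\mathbb P(B=0)>0$.

We write $\gamma=\delta^{-1/2}$. Let $X$ have rows $x_i/\sqrt n$, and let $y=(y_i/\sqrt n)_{i\le n}$. **Both $\mathbb R^d$ and $\mathbb R^n$ carry the inner product $\langle f,f'\rangle=d^{-1}\sum_if_if'_i$.** The normalised training error is then $2L(\beta)/d=\|y-X\beta\|^2$. The test error on the same scale is $\sigma^2+\|\beta-\beta^\star\|^2$.

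**Diagonal linear network.** We run gradient flow on $L(w\odot w')$ from $w=\sqrt2\alpha\mathbf 1$ and $w'=0$, with $\alpha\in(0,1/e]$. Let $\beta^d_t$ be the value of $w\odot w'$ at time $t\ln(1/\alpha)$. The mirror flow equation of [1, Section 2.2] reads, coordinatewise,
$$s^d_t:=-\int_0^t\nabla L(\beta^d_u)\,du\ \in\ \partial\psi_\alpha(\beta^d_t),\tag{1}$$
where $\psi_\alpha$ is the rescaled hyperbolic entropy,
$$\psi_\alpha(x)=|x|+\frac1{2\ln(1/\alpha)}\int_0^{|x|}\ln\big(z+\sqrt{z^2+\alpha^4}\big)\,dz.\tag{2}$$

**The saddle-to-saddle process.** Gaussian inputs are almost surely in general position. By [1, Theorem 2], when $\alpha\to0$ at fixed $d$, the iterates converge outside finitely many jump times to a piecewise constant process. This process satisfies (1) with $\psi_0(x)=|x|$. We take its right-continuous version as the definition of $\beta^d$ for $\alpha=0$.

### 2.2 Leveraging the dual gradient flow

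Equation (1) also makes sense in infinite dimension. A *problem* consists of a probability measure $\mu$, a Hilbert space $\mathcal H$, a bounded operator $X:L^2(\mu)\to\mathcal H$ and a vector $y\in\mathcal H$. A *flow* with convex potential $\psi$ is a locally square integrable curve $(\beta_t)$ in $L^2(\mu)$ such that, for almost every $t$,
$$r_t=y-X\beta_t,\qquad p_t=\int_0^tr_u\,du,\qquad s_t=X^*p_t\in\partial\psi(\beta_t)\quad\mu\text{-a.e.}\tag{3}$$
We write $\ell(t)=\|r_t\|^2$, and take its non-increasing version (Lemma 1). The network corresponds to the uniform measure on $\{1,\dots,d\}$, and its quantities carry a superscript $d$.

The curve $p$ is the gradient flow of the convex function $\int\psi^*(X^*p)\,d\mu-\langle y,p\rangle$. This dual viewpoint is classical for inverse scale space flows, of which the case $\alpha=0$ is an instance [12]. Convex gradient flows are contractions however singular the function is, so they satisfy estimates that are uniform in $d$ and $\alpha$.

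## 3 Construction of the limiting problem and mean-field algorithm

### 3.1 An operator in place of the design matrix

Suppose that $X$ and $X^\top$ have been applied to a few vectors, and that we apply $X$ to a new vector built from the answers. The result is a fresh Gaussian vector plus a reaction term, which records the correlation of the new vector with the earlier answers. We encode this rule in a single operator.

Let $\Omega$ be the probability space generated by $B$ and by standard Gaussian variables $g_0,g_1,\dots$, all independent. Let $\mathcal G$ be the closed span of the $g_k$ in $L^2(\Omega)$, and let $\Pi$ be the orthogonal projection onto $\mathcal G$.

Fix an orthonormal basis $(f_k)_{k\ge1}$ of $L^2(\Omega)$ such that $f_k$ is a Lipschitz function of $(B,g_0,\dots,g_{k-1})$. To obtain one, apply the Gram–Schmidt procedure to a dense sequence of Lipschitz functions of finitely many variables, inserting functions of $g_0$ whenever the index needs to grow. Let $J:L^2(\Omega)\to\mathcal G$ be the isometry defined by $Jf_k=g_k$.

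The **limiting problem** has $\mu=\mathbb P$, $\mathcal H=\mathcal G$ and
$$\mathcal X=J+\gamma\Pi,\qquad Y=\mathcal XB+\sigma g_0.\tag{4}$$
Thus $\mathcal X^*q=J^*q+\gamma q$ for $q\in\mathcal G$, and $\|Y\|^2=\sigma^2+\mathbb EB^2$. For a flow of this problem, $\beta_t$ is a real random variable. It represents a coordinate of the network drawn at random.

### 3.2 Presentation of the mean-field algorithm

Add $x^2/(2\kappa)$ to the potential and discretise time with step $\eta$. The operator then disappears from the equations, and a scalar recursion remains.

> **Algorithm 1: Law of a coordinate in the high-dimensional limit**
>
> Start from $s^0=0$. For $k=0,1,\dots$:
> 1. Let $\beta^k$ maximise $s^kx-\psi_\alpha(x)-x^2/(2\kappa)$ over $x\in\mathbb R$.
> 2. Extend the centred Gaussian sequence $W^0,\dots,W^{k-1}$, independent of $B$, by a variable $W^k$ such that $\mathbb E[W^jW^k]=\delta^{-1}\big(\sigma^2+\mathbb E[(\beta^j-B)(\beta^k-B)]\big)$ for $j\le k$.
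> 3. Let $(A_{kj})_{j<k}$ minimise $\mathbb E\big(\beta^k-\sum_{j<k}A_{kj}W^j\big)^2$.
> 4. Set $Z^k=B+W^k-\beta^k$ and $s^{k+1}=s^k+\eta\big(Z^k-\delta^{-1}\sum_{j<k}A_{kj}Z^j\big)$.

**Algorithm 1 in words.** A coordinate tries to fit a noisy observation $B+W^k$ of its true value. The variance of this noise is the current test error divided by $\delta$. The sum in step 4 accounts for the past influence of the coordinate on all the others. When $\delta=\infty$ both effects vanish, and for $\alpha=0$ the limiting coordinate jumps from $0$ to $B$ at time $1/|B|$, as it does for an orthogonal design.

**Proposition 1.** *For each $\alpha\in[0,1/e]$, the limiting problem has a flow with potential $\psi_\alpha$, and $p,s,\ell$ are unique. Set $T_*=\infty$ if $\alpha>0$, and $T_*=\inf\{t:\ell(t)=0\}$ if $\alpha=0$. Then $T_*>0$ and $\beta_t$ is unique for almost every $t<T_*$.*

*Algorithm 1 can be realised on $\Omega$ so that $(\beta^{\lfloor t/\eta\rfloor},s^{\lfloor t/\eta\rfloor})$ converges to $(\beta_t,s_t)$ in $L^2((0,T)\times\Omega)$ for every $T<T_*$, as $\eta\to0$ and then $\kappa\to\infty$.*

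In particular, the law of the limiting flow does not depend on the basis $(f_k)$.

## 4 Convergence of the iterates and structure of the limit

**Theorem 2 (High-dimensional limit).** *Under Assumption 1, let the initialisation scales $\alpha_d\in[0,1/e]$ converge to $\alpha$, and consider the limiting flow with potential $\psi_\alpha$. The following convergences hold in probability.*

1. *$\ell^d(t)\to\ell(t)$ at every continuity point $t>0$ of $\ell$.*
2. *For all $t_1,\dots,t_m\in(0,T_*)$ outside a fixed Lebesgue-null set, the empirical law of the $d$ rows of $(\beta^\star,\beta^d_{t_1},s^d_{t_1},\dots,\beta^d_{t_m},s^d_{t_m})$ converges in the $2$-Wasserstein distance to the law of $(B,\beta_{t_1},s_{t_1},\dots,\beta_{t_m},s_{t_m})$.*

The test error therefore converges to $\sigma^2+\mathbb E(\beta_t-B)^2$. The theorem includes the saddle-to-saddle process itself ($\alpha_d=0$) and networks with a fixed initialisation. **No relation between $\alpha_d$ and $d$ is required.**

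We next describe the limit for vanishing initialisation. We write $\operatorname{aplim}_{h\downarrow0}$ for a limit along a set of values of $h$ that has density one at $0$.

**Theorem 3 (From jumps to diffusion).** *Let $\alpha=0$ and $\rho_t=\mathbb P(\beta_t\ne0)$. For almost every $t\in(0,T_*)$ the following hold.*

1. *$\ell'(t)<0$, $\ \rho_t=\mathbb P(|s_t|=1)<\delta$, and $\mathbb P(B=0,\ \beta_t\neq0)>0$.*
2. *As $h\downarrow0$,*
$$\Big(\frac{\beta_{t+hx}-\beta_t}{\sqrt h}\Big)_{x\in[0,1]}\ \Longrightarrow\ \Big(\mathbf 1_{\{\beta_t\neq0\}}\sqrt{D_t}\;\mathsf W_x\Big)_{x\in[0,1]},\qquad D_t=\frac{\delta\,|\ell'(t)|}{(\delta-\rho_t)^2}.$$
*Here $\mathsf W$ is a standard Brownian motion independent of all variables on $\Omega$. The convergence is in law for the topology of convergence in measure on $[0,1]$, jointly with any fixed variable on $\Omega$.*
3. *Activations account for the whole decrease of the loss, and deactivations for none of it:*
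$$|\ell'(t)|=\Big(1-\frac{\rho_t}\delta\Big)\operatorname*{aplim}_{h\downarrow0}\frac{\mathbb E[\beta_{t+h}^2;\ \beta_t=0]}h,\qquad\operatorname*{aplim}_{h\downarrow0}\frac{\mathbb E[\beta_t^2;\ \beta_{t+h}=0]}h=0.$$

**Where the Brownian motion comes from.** Heuristically, each activation forces a new least-squares fit, which moves every active coordinate by about $d^{-1/2}$. About $d$ sizeable activations occur per unit time, and their effects add up diffusively. Returning to finite networks, we obtain the following.

**Corollary 1.** *Let $I\subset(0,T_*)$ be a compact interval of positive length. The saddle-to-saddle process satisfies the following in probability.*

1. *The longest plateau within $I$ has duration tending to $0$.*
2. *For almost every $t\in I$, the fraction of active coordinates converges to $\rho_t$. The fraction that are active although $\beta^\star_j=0$ converges to $\mathbb P(B=0,\beta_t\ne0)>0$.*
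3. *The Euclidean length of the trajectory over $I$, divided by $\sqrt d$, tends to infinity. This also holds for every sequence $\alpha_d\to0$.*

Thus false activations occur at every sampling ratio $\delta$, even with noiseless labels.

### 4.1 High level sketch of proof

We lift the limiting flow to an approximate flow of the finite problem. Contraction then gives the convergence of $p^d$, of $s^d$ and of the residuals.

Recovering $\beta^d$ is the main difficulty when $d\geq n$. The design is stably injective only on supports of size below $n$, so we need the strict inequality $\mathbb P(|s_t|=1)<\delta$. We obtain it from coordinates that have never been active. Their dual variable is exactly Gaussian, so they keep arriving at the boundary of $[-1,1]$. Stopping them uses a positive share of the norm of the isometry $J$. The coordinates already at the boundary use a share $\mathbb P(|s_t|=1)/\delta$, which must therefore be less than one.

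The same inequality makes a Neumann series converge. This gives a closed equation for the increments of the flow, from which the Brownian limit follows.

## 5 Further discussion and conclusion

**Results in fixed dimension.** The analysis of [1, 2] has been connected to the Lasso path [3] and extended to other mirror flows [4] and to fine-tuning [6]. It has also been embedded in a general framework for two-layer networks [5]. The limit theorems of these works keep the dimension fixed.

**Dynamical mean-field theory.** The closest work is that of Nishiyama and Imaizumi [11], who derive mean-field equations for diagonal networks at a positive initialisation scale and study their regimes. As far as we know, their rigorous justification concerns a truncated model and does not extend to the saddle-to-saddle process. Arnoulx de Pirey and Bunin [18] used physics methods to find a jump-diffusion limit for large asymmetric Lotka–Volterra systems with vanishing migration. Theorem 3 proves a related phenomenon for a gradient flow. Large-system limits of saddle-to-saddle dynamics have also been obtained in models that reduce to a truncated singular value decomposition [19] or to greedy matching [20].

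**Origin of the tools.** Lemma 3 uses Bolthausen's conditioning argument [14], in an orthogonalised form close to [15]. Operators that represent large Gaussian matrices appear in tensor programs [16] and in the theory of wide linear networks [17]. For $\alpha=0$, the discretisation behind Algorithm 1 is the linearised Bregman iteration [21]. What we add is the use of such an operator in a monotone evolution equation, and the analysis of the resulting flow.

**Limitations.** We treat isotropic Gaussian inputs and give no rate in $d$. Theorem 3 is local and holds at almost every time, so it does not exclude drops of $\ell$ at exceptional times. For $\alpha=0$, the predictor is described only before $T_*$. We have $T_*=\infty$ when $\delta>1$ and $\sigma>0$, since the least-squares residual stays bounded away from zero. We do not know whether $T_*$ can be finite in other cases.

**Conclusion.** In the proportional regime the saddle-to-saddle process has an exact limit, in which the plateaus disappear and the active coordinates diffuse. A natural next question is whether the relation between diffusion and loss decrease persists in networks without a mirror structure.

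---

**Organisation of the Appendix.**

1. Appendix A gives dimension-free estimates on flows.
2. Appendix B compares the matrix $X$ with the operator $\mathcal X$.
3. Appendix C constructs the limiting flow.
4. Appendix D proves Theorem 3, without using the uniqueness of $\beta$.
5. Appendix E completes Proposition 1 and proves Theorem 2 and Corollary 1.

## A General results on flows

A *potential* is a convex function $\psi\ge0$ with $\psi(0)=0$ and $|x|-1\le\psi(x)\le C(1+x^2)$ for some $C$. Set
$$\operatorname{dist}(\psi,\hat\psi)=\sup_x\frac{|\psi(x)-\hat\psi(x)|}{1+x^2}.$$
The integrand in (2) lies between $\ln(2z)$ and $2z$, so the integral lies between $-1/2$ and $x^2$. Hence each $\psi_\alpha$ is a potential, and $\operatorname{dist}(\psi_\alpha,\psi_0)\to0$ as $\alpha\to0$. By dominated convergence, $\alpha\mapsto\psi_\alpha$ is also continuous at each $\alpha>0$.

If $s\in\partial\psi(\beta)$ and $\hat s\in\partial\hat\psi(\hat\beta)$, the two subgradient inequalities give
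$$0\le\hat\psi(\beta)-\hat\psi(\hat\beta)-\hat s(\beta-\hat\beta)\le(s-\hat s)(\beta-\hat\beta)+\operatorname{dist}(\psi,\hat\psi)\,(2+\beta^2+\hat\beta^2).\tag{5}$$

For $\rho>0$, call a problem *$\rho$-regular* with constants $K,c>0$ if $\|X\|,\|y\|\le K$ and $\|Xf\|\ge c\|f\|$ whenever $\mu(f\ne0)\le\rho$. Splitting $f$ at level $\theta$ then gives
$$\mu(|f|>\theta)\le\rho\quad\Longrightarrow\quad\|f\|\le\theta+\frac{\|Xf\|+K\theta}c.\tag{6}$$

**Lemma 1.** *Consider a flow of a $\rho$-regular problem.*

*(a) The function $\ell$ has a non-increasing version bounded by $K^2$. For almost every $t$ and every $h>0$,*
$$\int_t^{t+h}\|r_u-r_t\|^2du\le\int_t^{t+h}\big(\ell(t)-\ell(u)\big)du,\tag{7}$$
$$\Big\|r_t-\frac{p_{t+h}-p_t}h\Big\|^2\le\ell(t)-\ell(t+h).\tag{8}$$
*The integral over $t\geq0$ of the right side of (8) is at most $K^2h$.*

*(b) $\|\beta_t\|\le C(1+t)$ for almost every $t$, where $C$ depends only on $\rho,K,c$.*

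*(c) Let $\hat p$ be absolutely continuous with $\hat p_0=0$, and let $\hat s_t\in\partial\hat\psi(\hat\beta_t)$. Set $e_1=\dot{\hat p}-y+X\hat\beta$ and $e_2=X^*\hat p-\hat s$. Then*
$$\sup_{t\le T}\|p_t-\hat p_t\|^2\le C\big(\operatorname{dist}(\psi,\hat\psi)+\|e_1\|_{L^2(0,T)}^2+\|e_2\|_{L^2(0,T)}\big),$$
*where $C$ depends only on $T,\rho,K,c$ and a bound on $\|\hat\beta\|_{L^2(0,T)}$.*

*Proof.* (a) We use the following standard fact [13, Chapter III]. Let $\Phi$ be a proper lower semicontinuous convex function on a Hilbert space, and let $p$ be absolutely continuous with $-\dot p\in\partial\Phi(p)$ almost everywhere and $q\in\partial\Phi(p_0)$. Then $\|\dot p\|$ has a non-increasing version bounded by $\|q\|$, and $\Phi(p_t)-\Phi(p_u)=\int_t^u\|\dot p\|^2$.

This applies to $\Phi(p)=\int\psi^*(X^*p)\,d\mu-\langle y,p\rangle$ with $q=-y$. By convexity,
$$\langle r_t,p_{t+h}-p_t\rangle\ge\Phi(p_t)-\Phi(p_{t+h})=\int_t^{t+h}\ell(u)\,du.$$
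Expanding the square gives (7), and Jensen's inequality gives (8). The last assertion follows by telescoping. For $\psi=\psi_0$ we have $\Phi(p_t)=-\langle y,p_t\rangle$, which we record as
$$\langle y,p_t\rangle=\int_0^t\ell(u)\,du.\tag{9}$$

(b) We have
$$\int|\beta_t|\,d\mu-1\le\int\psi(\beta_t)\,d\mu\le\langle s_t,\beta_t\rangle=\langle p_t,X\beta_t\rangle\le2K^2t.$$
Apply Markov's inequality and (6) with $\theta=(1+2K^2t)/\rho$.

(c) We have
$$\frac d{dt}\frac12\|p-\hat p\|^2=-\langle s-\hat s,\beta-\hat\beta\rangle+\langle e_2,\beta-\hat\beta\rangle-\langle p-\hat p,e_1\rangle.$$
Bound the first term by (5), integrate, and use (b) and Young's inequality. ∎

**Lemma 2 (Recovering the predictor).** *Fix $\alpha\in[0,1/e]$, and take a sequence of $\rho$-regular problems with common constants. In each, let $s\in\partial\psi(\beta)$ and $\hat s\in\partial\psi_\alpha(\hat\beta)$. Assume that $\|\beta\|$ and $\|\hat\beta\|$ are bounded along the sequence, and that*
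$$\operatorname{dist}(\psi,\psi_\alpha)+\|s-\hat s\|+\|X(\beta-\hat\beta)\|\to0.$$
*If $\alpha=0$, assume also that $\limsup\mu(|\hat s|>1-\varepsilon)<\rho$ for some $\varepsilon>0$. Then $\|\beta-\hat\beta\|\to0$.*

*Proof.* By (5), the non-negative function $G=\psi_\alpha(\beta)-\psi_\alpha(\hat\beta)-\hat s(\beta-\hat\beta)$ has integral tending to $0$. Fix $\theta>0$.

If $\alpha>0$, strict convexity bounds $G$ below by a positive constant on $\{|\beta-\hat\beta|>\theta,\ |\hat\beta|\le M\}$, for each $M$. Hence $\mu(|\beta-\hat\beta|>\theta)\to0$. If $\alpha=0$, then $G\ge\varepsilon|\beta-\hat\beta|$ on $\{|\hat s|\le1-\varepsilon\}$.

In both cases $\mu(|\beta-\hat\beta|>\theta)\le\rho$ eventually. Apply (6) and let $\theta\to0$. ∎

## B The design matrix and its limit

In this section, limits are in probability as $d\to\infty$.

**Lemma 3 (Lifting).** *There are random linear maps $\Lambda:L^2(\Omega)\to\mathbb R^d$ and $\Gamma:\mathcal G\to\mathbb R^n$, of norm at most $2$ with probability tending to one, with the following properties. For fixed $f\in L^2(\Omega)$, $q\in\mathcal G$ and Lipschitz $F:\mathbb R\to\mathbb R$, the vectors*
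$$X\Lambda f-\Gamma\mathcal Xf,\quad X^\top\Gamma q-\Lambda\mathcal X^*q,\quad F(\Lambda f)-\Lambda F(f),\quad\Lambda B-\beta^\star,\quad\Gamma Y-y$$
*tend to zero in norm, and $\|\Gamma q\|\to\|q\|$. For fixed $\varphi_1,\dots,\varphi_m\in L^2(\Omega)$, the empirical law of the rows of $(\Lambda\varphi_1,\dots,\Lambda\varphi_m)$ converges in the $2$-Wasserstein distance to the law of $(\varphi_1,\dots,\varphi_m)$.*

*Proof.* Set $z_0=\sqrt{d/n}\,\xi$ and $\hat f_0=0$. Define $\hat g_k\in\mathbb R^d$ for $k\geq0$ and $z_k\in\mathbb R^n$ for $k\geq1$ by
$$X^\top z_k=\hat f_k+\gamma\hat g_k,\qquad X\hat f_k=z_k+\gamma\sum_{j<k}\mathbb E[f_kg_j]\,z_j,\tag{10}$$
where $\hat f_k=f_k(\beta^\star,\hat g_0,\dots,\hat g_{k-1})$ is evaluated row by row.

We show by induction that the $z_j$ are asymptotically orthonormal, and that the empirical law of $(\beta^\star,\hat g_0,\dots,\hat g_k)$ converges to the law of $(B,g_0,\dots,g_k)$ in the $2$-Wasserstein distance. Reveal $\beta^\star$ and $\xi$, and then the products $X^\top z_0,X\hat f_1,X^\top z_1,\dots$ in this order. At each stage, let $P$ and $Q$ project onto the spans of the vectors to which $X$ and $X^\top$ have already been applied. Conditionally on what has been revealed, $(I-Q)X(I-P)$ has the same law as if $X$ were replaced by an independent copy.

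Consider the product $X\hat f_k$. The induction hypothesis gives $\|\hat f_k\|\to1$, $\|P\hat f_k\|\to0$ and
$$QX\hat f_k=\sum_{j<k}\langle X^\top z_j,\hat f_k\rangle z_j+o(1)=\gamma\sum_{j<k}\mathbb E[f_kg_j]\,z_j+o(1).$$
The norm of $X$ stays bounded, and a projection of bounded rank changes a fresh Gaussian vector by $o(1)$. Hence $z_k$ is, up to $o(1)$, $\sqrt{d/n}$ times a fresh standard Gaussian vector.

For the next product we have $\|Qz_k\|\to0$ and
$$PX^\top z_k=\sum_{j\le k}\langle X\hat f_j,z_k\rangle\hat f_j+o(1)=\hat f_k+o(1).$$
The remaining part is $\gamma$ times a fresh standard Gaussian vector, up to $o(1)$. The law of large numbers completes the induction.

Now let $m_d\to\infty$ slowly, and set
$$\Lambda f=\sum_{1\le k\le m_d}\mathbb E[ff_k]\,\hat f_k,\qquad\Gamma q=\sum_{0\le k\le m_d}\mathbb E[qg_k]\,z_k.$$
For sufficiently slow growth, both Gram matrices are close to the identity in operator norm. This gives the norm bounds and $\|\Gamma q\|\to\|q\|$.

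Let $\varphi$ be a Lipschitz function of finitely many of the variables $B,g_0,g_1,\dots$. Approximating $\varphi$ by a finite combination of the $f_k$ shows that $\|\Lambda\varphi-\varphi(\beta^\star,\hat g_0,\dots)\|\to0$. Together with (10) and $y=X\beta^\star+\sigma z_0$, this proves each assertion on a dense class of arguments. The norm bounds extend it to all arguments. ∎

**Lemma 4.** *For each $\rho\in(0,\delta)$ there are constants with which the finite problem is $\rho$-regular with probability tending to one. The limiting problem is also $\rho$-regular.*

*Proof.* The bounds $\|X\|,\|y\|\le K$ are standard. For a fixed unit vector $f$, the lower tail of the chi-square law gives $\mathbb P(\|Xf\|\le\varepsilon)\le(\sqrt e\,\varepsilon)^n$. The unit vectors with at most $\rho d$ non-zero entries admit an $\varepsilon$-net of size at most $2^d(3/\varepsilon)^{\rho d}$. So the probability that $\|X\|\le K$ and that one of these vectors has $\|Xf\|\le\varepsilon$ is at most
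$$2^d(3/\varepsilon)^{\rho d}\big(\sqrt e(K+1)\varepsilon\big)^n.$$
Since $\rho<\delta$, this tends to zero for a small enough $\varepsilon$.

For the limiting problem, let $\mathbb P(f\ne0)\le\rho<\rho'<\delta$, and let $F_\theta$ be soft thresholding at level $\theta>0$. With probability tending to one, $F_\theta(\Lambda f)$ has at most $\rho'd$ non-zero entries. The first part and Lemma 3 give $\|\mathcal XF_\theta(f)\|\ge c\|F_\theta(f)\|$, where $c$ is the constant for $\rho'$. Let $\theta\to0$. ∎

## C Construction of the limiting flow

**Existence.** For the potential $\psi_\alpha+x^2/(2\kappa)$, the predictor is a Lipschitz function of $s$. Then (3) is a globally Lipschitz differential equation for $p$ in $\mathcal G$. Denote its solution by a superscript $(\kappa)$.

By Lemma 1(c), $p^{(\kappa)}$ is locally uniformly Cauchy as $\kappa\to\infty$. By (8),
$$\|r^{(\kappa)}-r^{(\kappa')}\|_{L^2(0,T)}\le2K\sqrt h+\frac{2\sqrt T}h\sup_{t\le T+h}\|p_t^{(\kappa)}-p_t^{(\kappa')}\|,$$
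so $r^{(\kappa)}$ is Cauchy in $L^2(0,T)$ for each $T$. By Lemma 1(b), $\beta^{(\kappa)}$ has a weak limit point $\beta$, and the limits satisfy the linear relations in (3).

Take a point $(b,\varsigma)$ of the graph of $\partial\psi_\alpha$. Integrate (5) over an arbitrary measurable subset of $(0,T)\times\Omega$ and pass to the limit. This gives $(s-\varsigma)(\beta-b)\ge0$ almost everywhere. Using a countable dense subset of the graph and maximal monotonicity, we get $s\in\partial\psi_\alpha(\beta)$. Uniqueness of $p$, and hence of $s$ and $\ell$, follows from Lemma 1(c).

**Positivity of $T_*$.** Let $\alpha=0$. As $t\to0$, we have $\mathbb P(\beta_t\ne0)\le\|s_t\|^2\to0$ while $\|\beta_t\|$ stays bounded, so $\beta_t\rightharpoonup0$. By (9), $\ell(t)=\langle Y,r_t\rangle\to\|Y\|^2>0$.

**Identification with Algorithm 1.** For fixed $\kappa$, consider the Euler scheme $p^{k+1}=p^k+\eta r^k$, where $r^k=Y-\mathcal X\beta^k$ and $s^k=\mathcal X^*p^k$. It converges locally uniformly to the flow with parameter $\kappa$ as $\eta\to0$. Set
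$$W^k=\gamma\big(\sigma g_0-J(\beta^k-B)\big).$$
These variables lie in $\mathcal G$ and have the covariance required in step 2. Since $\Pi B=0$, $J^*J=I$ and $J^*g_0=0$,
$$\gamma r^k=W^k-\delta^{-1}\Pi\beta^k,\qquad J^*W^k=\gamma(B-\beta^k),\qquad\mathcal X^*W^k=\gamma Z^k.\tag{11}$$
Suppose inductively that $\beta^k$ is a function of $(B,W^0,\dots,W^{k-1})$. Elements of $\mathcal G$ orthogonal to $W^0,\dots,W^{k-1}$ are independent of this vector, so $\Pi\beta^k=\sum_{j<k}A_{kj}W^j$. Applying $\mathcal X^*$ to $r^k$ gives step 4 and continues the induction.

From now on we choose jointly measurable versions of $r_t$ and of $v_t:=\mathcal X^*r_t$. Integrating them defines absolutely continuous sample paths of $p$ and $s$.

**Lemma 5 (Coordinates that have never been active).** *Let $\alpha=0$. Almost surely on the event $N_t=\{B=0,\ \sup_{u\le t}\gamma|p_u|<1\}$, we have $s_u=\gamma p_u$ for all $u\le t$.*

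*Proof.* In the Euler scheme, $p^k$ is a linear combination of $W^0,\dots,W^{k-1}$. By (11), $s^k-\gamma p^k=J^*p^k$ is a linear combination of the variables $\beta^j-B$ with $j<k$. Moreover, $\beta^j=0$ when $|s^j|\le1$. By induction, $s^j=\gamma p^j$ and $\beta^j=0$ for $j\le k$ on the event $\{B=0,\ \max_{j\le k}\gamma|p^j|\le1\}$.

As $\eta\to0$ and then $\kappa\to\infty$, the derivatives of the linearly interpolated paths converge in $L^2((0,T)\times\Omega)$. The paths therefore converge uniformly in probability, and the identity passes to the limit on $N_t$. ∎

## D Proof of Theorem 3

Let $\alpha=0$ and $S_u=\{|s_u|=1\}$. Call $t\in(0,T_*)$ *good* if the following conditions hold.

- Relations (3) and (7) hold at $t$, $\|r_t\|^2=\ell(t)$, and $\ell$ is differentiable at $t$.
- Almost surely, the paths of $p$ and $s$ are differentiable at $t$, with derivatives $r_t$ and $v_t$.
- The time $t$ is a Lebesgue point of $u\mapsto\mathbf 1_{S_u}\in L^1(\Omega)$.

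Almost every time is good, by the theorems of Lebesgue and Fubini. Since $|s|\le1$, at a good time $u$ we have
$$v_u=0\ \text{ on }S_u,\qquad\beta_u=0\ \text{ outside }S_u.\tag{12}$$

Fix a good time $t$, and set $\rho=\mathbb P(S_t)$ and $a=1-\rho/\delta$. There is a set $U\subset[t,T_*)$ of good times, containing $t$ and of right density one at $t$, along which $\mathbb P(S_u\triangle S_t)\to0$ as $u\to t$.

### D.1 Two Gaussian lemmas

By the Cauchy–Schwarz inequality, for every $q\in\mathcal G$ and every event $E$,
$$\|\mathbf 1_Eq\|\le(3\,\mathbb P(E))^{1/4}\|q\|.\tag{13}$$

**Lemma 6.** *Let $q_m\rightharpoonup0$ in $\mathcal G$ and $\mathbb P(A_m\triangle S_t)\to0$. Then*
$$\mathbf 1_{A_m}q_m\rightharpoonup0,\qquad\|\Pi(\mathbf 1_{A_m}q_m)-\rho q_m\|\to0,\qquad\|\mathbf 1_{A_m}q_m\|^2-\rho\|q_m\|^2\to0.$$

*Proof.* The first claim holds because $\mathbf 1_{A_m}f\to\mathbf 1_{S_t}f$ for each $f\in L^2(\Omega)$. For the second, (13) lets us replace $A_m$, with an arbitrarily small error, by a fixed event $A$ depending only on $(B,g_0,\dots,g_k)$. Up to $o(1)$, $q_m$ is orthogonal to $g_0,\dots,g_k$. For such a variable $q$, independence gives exactly $\Pi(\mathbf 1_Aq)=\mathbb P(A)\,q$. The third claim follows from the second by taking the inner product with $q_m$. ∎

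**Lemma 7 (New coordinates keep arriving).** *There are $c,c'>0$ such that, for small $h$, the event*
$$F_h=N_t\cap\{s_t>1-ch,\ v_t>2c\}$$
*satisfies $\mathbb P(F_h)\ge c'h$. Moreover, $\mathbb P(F_h)\to0$.*

*Proof.* The last claim holds because $F_h\subset\{1-ch<s_t<1\}$.

Let $G=Y/\|Y\|$, a standard Gaussian variable. By (9),
$$\gamma p_u=k_uG+\zeta_u,\qquad k_u=\frac\gamma{\|Y\|}\int_0^u\ell,$$
where $\zeta$ is a centred Gaussian process, and $G,\zeta,B$ are independent. The function $k$ is concave and $k'_t>0$, so $b=k_t'/k_t$ lies in $(0,1/t]$.

The quotient $u\mapsto(\zeta_t-\zeta_u)/(t-u)$ extends continuously to $u=t$. It is a centred Gaussian element of the separable Banach space $C[0,t]$, so its law charges every ball around zero. With positive probability its norm is at most $b/8$. In that case $|\zeta_t|\le1/8$ and $|\zeta_u|\le1/4$ for $u\le t$.

On this event, suppose in addition that $1-ch<\gamma p_t<1$, where $c=b/4$ and $ch\le1/8$. This confines $G$ to an interval of length $ch/k_t$ inside $[3/(4k_t),\,9/(8k_t)]$. The conditional probability is therefore at least a constant times $h$. For all $u\le t$ we then have
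$$\gamma p_u\ge-\tfrac14,\qquad\gamma(p_t-p_u)\ge\big(\tfrac34-\tfrac18\big)\,b\,(t-u).$$
If also $B=0$, then $N_t$ holds, and Lemma 5 gives $s_t=\gamma p_t$ and $v_t=\gamma r_t\ge5b/8>2c$. ∎

### D.2 The active set is not saturated

For $x\in[0,1]$, set $R_h(x)=(r_{t+hx}-r_t)/\sqrt h$, and let $q_h=\int_0^1R_h(x)\,dx$. By (7), $\limsup\|q_h\|^2\le|\ell'(t)|/2$. Moreover,
$$\mathcal X^*q_h=\frac{s_{t+h}-s_t-hv_t}{h^{3/2}}.$$
This variable vanishes on $A_h=S_t\cap\{s_{t+h}=s_t\}$. On $F_h$ it is at most $-ch^{-1/2}$, because $s_{t+h}\le1$. Hence
$$\|\mathbf 1_{F_h}\mathcal X^*q_h\|^2\ge c^2c'.\tag{14}$$

Take a sequence $h\to0$ with $t+h\in U$ and $q_h\rightharpoonup q$. By continuity of the paths, $\mathbb P(A_h\triangle S_t)\to0$, so $\mathcal X^*q=0$ on $S_t$. Put $\tilde q_h=q_h-q$, so that
$$J^*\tilde q_h=\mathcal X^*q_h-\mathcal X^*q-\gamma\tilde q_h.$$
On $A_h$ this equals $-\gamma\tilde q_h$. On the disjoint event $F_h$ it equals $\mathcal X^*q_h$ up to $o(1)$ in $L^2$, by (13). Since $\|J^*\|\le1$, Lemma 6 and (14) give
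$$\|\tilde q_h\|^2\ge\gamma^2\rho\,\|\tilde q_h\|^2+c^2c'-o(1).$$
Therefore $\rho<\delta$, that is, $a>0$. Also $\ell'(t)<0$, since otherwise $q_h$ and $\tilde q_h$ would tend to zero.

### D.3 A closed equation for the increments

Let $u<u'$ tend to $t$ in $U$, and write $\Delta\beta=\beta_{u'}-\beta_u$, and similarly $\Delta r$ and $\Delta v$. We claim that, in $L^2(\Omega)$,
$$\Delta r=-aJ\Delta\beta+o(\|\Delta\beta\|),\qquad\Delta v+a\Delta\beta=\gamma\Delta r+o(\|\Delta\beta\|),\tag{15}$$
and that $\Delta r/\|\Delta r\|\rightharpoonup0$. In particular $\|\Delta r\|\sim a\|\Delta\beta\|$. If $\Delta\beta=0$, all the increments vanish, so we may assume otherwise.

Argue along any sequence of such pairs. Set $f=\Delta\beta/\|\Delta\beta\|$, $A=S_u\cap S_{u'}$ and $E=S_u\triangle S_{u'}$. By (12), $f$ is supported on $A\cup E$, and $\mathcal X^*\mathcal Xf=0$ on $A$. Define
$$\varphi_0=\mathbf 1_Ef,\qquad\varphi_{i+1}=-\gamma\mathbf 1_AJ\varphi_i,\qquad\varphi=\varphi_0+\dots+\varphi_N.$$
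Since $\mathbb P(E)\to0$, we have $\varphi_0\rightharpoonup0$, and $\Pi\varphi_0\to0$ by (13). By Lemma 6 and induction, each $\varphi_i$ is weakly null and $\limsup\|\varphi_i\|\le(\rho/\delta)^{i/2}$.

Write $\approx$ for equality up to an error whose norm has upper limit $O((\rho/\delta)^{N/2})$. Then
$$\varphi\approx\varphi_0-\gamma\mathbf 1_AJ\varphi.\tag{16}$$
Lemma 6 gives $\Pi\varphi\approx-\gamma\rho J\varphi$, and hence
$$\mathcal X\varphi\approx aJ\varphi,\qquad\mathcal X^*\mathcal X\varphi\approx a(\varphi+\gamma J\varphi).$$
By (16), $\mathbf 1_A\mathcal X^*\mathcal X\varphi\approx0$.

The difference $f-\varphi$ is supported on $A$, and $\mathbb P(A)\to\rho<\delta$. By Lemma 4, there is $c_0>0$ such that eventually
$$c_0\|f-\varphi\|^2\le\|\mathcal X(f-\varphi)\|^2=-\langle f-\varphi,\mathbf 1_A\mathcal X^*\mathcal X\varphi\rangle.$$
Thus $f\approx\varphi$. Letting $N\to\infty$ shows that $f\rightharpoonup0$ and $\mathcal Xf-aJf\to0$. Since $\Delta r=-\mathcal X\Delta\beta$, this proves the weak convergence and the first relation in (15). Applying $\mathcal X^*$ gives the second.

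### D.4 The Brownian limit

By (12), $v_{u'}\beta_{u'}=0$, so
$$\ell(u)-\ell(u')-\|\Delta r\|^2=2\langle r_{u'},\mathcal X\Delta\beta\rangle=-2\,\mathbb E[v_{u'}\beta_u]=2\,\mathbb E[\Delta v\,\Delta\beta;\ S_u\setminus S_{u'}].\tag{17}$$
We have $4a\,\Delta v\,\Delta\beta\le(\Delta v+a\Delta\beta)^2$. By (13) and (15), the expectation of the right side over $S_u\setminus S_{u'}$ is $o(\|\Delta r\|^2)$. Therefore, uniformly over pairs in $U$ tending to $t$,
$$\ell(u)-\ell(u')\le(1+o(1))\,\|\Delta r\|^2.\tag{18}$$

For $0\le x<x'\le1$, let
$$\Theta_h(x,x')=\|R_h(x')-R_h(x)\|^2-|\ell'(t)|\,(x'-x).$$
The negative part of $\Theta_h$ is bounded, and by (18) it tends to zero in measure. By (7), $\int_x^1\Theta_h(x,x')\,dx'\le o(1)$, uniformly over almost every $x$. It follows that $\Theta_h\to0$ in $L^1$. The same argument with $x=0$ gives
$$\|R_h(x)\|^2\to|\ell'(t)|\,x\quad\text{in }L^1[0,1].\tag{19}$$

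By polarisation, the covariance kernel of the centred Gaussian process $R_h$ converges in $L^1$ to $|\ell'(t)|\min(x,x')$. By (19), its trace converges too. For centred Gaussian laws on a Hilbert space, weak convergence of the covariance operators together with convergence of their traces implies convergence in law. Hence $R_h\Rightarrow\sqrt{|\ell'(t)|}\,\mathsf W$ in $L^2[0,1]$.

The process $R_h$ is independent of $B$. Its covariance with each $g_k$ tends to zero, because $\Delta r/\|\Delta r\|\rightharpoonup0$. The convergence therefore holds jointly with $(B,g_0,\dots,g_k)$, with an independent limit. By approximation, it holds jointly with any variable on $\Omega$.

Now take $u=t$ and $u'=t+hx$. On $S_t\cap S_{u'}$ we have $\Delta v=0$, and outside $S_t\cup S_{u'}$ we have $\Delta\beta=0$. By (15),
$$\frac{\beta_{t+hx}-\beta_t}{\sqrt h}-\frac\gamma a\mathbf 1_{S_t}R_h(x)\to0\quad\text{in measure on }[0,1]\times\Omega.$$
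On $S_t\cap\{\beta_t=0\}$, continuity of $s$ forces $s_t\,\Delta\beta\ge0$ for small $h$. The limit is a non-degenerate Brownian motion independent of this event and of $s_t$, so the event has probability zero. Thus $\rho_t=\rho$. Since $\gamma^2/a^2=\delta/(\delta-\rho)^2$, part 2 is proved.

### D.5 Activations, deactivations and false activations

Take $u=t$ and $u'=t+h\in U$. By (19), $\|\Delta r\|^2/h\to|\ell'(t)|$ along a set of density one. Along this set the left side of (17) is $o(h)$. On $S_t\setminus S_{u'}$ we have $\Delta v=-a\Delta\beta+o(\sqrt h)$ in $L^2$, so (17) gives
$$\mathbb E[(\Delta\beta)^2;\ S_t\setminus S_{u'}]=o(h).$$
By (15) and Lemma 6,
$$\|\Delta\beta\|^2=\frac{\|\Delta r\|^2}{a^2}+o(h),\qquad\mathbb E[(\Delta\beta)^2;\ S_t\cap S_{u'}]=\frac{\gamma^2\rho}{a^2}\|\Delta r\|^2+o(h).$$
Subtracting, the contribution of the complement of $S_t$ is $\|\Delta r\|^2/a+o(h)$. We have shown that $S_u=\{\beta_u\ne0\}$ almost surely at every good time, so this proves part 3.

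Finally, let $\mathcal Z$ be the set of times $u$ with $\mathbb P(B=0,\beta_u\ne0)=0$, and suppose that $t$ is a density point of $\mathcal Z$. When $t+hx\in U\cap\mathcal Z$, we have $\beta_{t+hx}=\beta_t=0$ on $F_h$. Then (13) and (15) give
$$\|\mathbf 1_{F_h}\mathcal X^*R_h(x)\|=o(\|R_h(x)\|)$$
uniformly over these $x$. The other values of $x$ form a set of vanishing measure, and $\int_0^1\|R_h(x)\|^2dx$ is bounded. Integrating in $x$ gives $\|\mathbf 1_{F_h}\mathcal X^*q_h\|\to0$, which contradicts (14). So no good time is a density point of $\mathcal Z$, and $\mathcal Z\cap(0,T_*)$ is null. This completes part 1. ∎

## E Proofs of Proposition 1, Theorem 2 and Corollary 1

### E.1 End of the proof of Proposition 1

For $\alpha>0$, $s_t$ determines $\beta_t$. For $\alpha=0$ and almost every $t<T_*$, two flows are supported on the same event $S_t$, of probability less than $\delta$, and have the same image under $\mathcal X$. They coincide by Lemma 4.

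Every sequence $\kappa\to\infty$ has a subsequence along which $r^{(\kappa)}_t\to r_t$ for almost every $t$. Lemma 2 then gives $\beta_t^{(\kappa)}\to\beta_t$ for almost every $t<T_*$. Its additional hypothesis for $\alpha=0$ holds because $\mathbb P(|s_t|=1)<\delta$. Lemma 1(b) and dominated convergence give convergence in $L^2((0,T)\times\Omega)$. The limit $\eta\to0$ was treated in Appendix C. ∎

### E.2 Proof of Theorem 2

We work on the event where the bounds of Lemmas 3 and 4 hold, whose probability tends to one.

**The dual variables.** The map $F=(\mathrm{id}+\partial\psi_\alpha)^{-1}$ is $1$-Lipschitz, vanishes at zero, and satisfies $F(\beta_t+s_t)=\beta_t$. Define
$$\hat p_t=\Gamma p_t,\qquad\hat\beta_t=F\big(\Lambda(\beta_t+s_t)\big),\qquad\hat s_t=\Lambda(\beta_t+s_t)-\hat\beta_t.$$
Then $\hat s_t\in\partial\psi_\alpha(\hat\beta_t)$ exactly. By Lemma 3, for almost every $t$, the vectors $\hat\beta_t-\Lambda\beta_t$ and $\hat s_t-\Lambda s_t$ tend to zero, and so do the two defects $e_1(t),e_2(t)$ of Lemma 1(c). The defects are uniformly bounded on bounded intervals, so they tend to zero in $L^2(0,T)$ in probability. Since $\operatorname{dist}(\psi_{\alpha_d},\psi_\alpha)\to0$, Lemma 1(c) gives
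$$\sup_{t\le T}\|p^d_t-\Gamma p_t\|\to0.$$
Applying $X^\top$ gives $\|s^d_t-\Lambda s_t\|\to0$ for each $t$.

**The residuals.** By right-continuity, (8) holds for the finite flow at every time. Hence, for almost every $t$ and each fixed $h$,
$$\|r_t^d-\Gamma r_t\|\le\sqrt{\ell^d(t)-\ell^d(t+h)}+2\sqrt{\ell(t)-\ell(t+h)}+o(1),\tag{20}$$
where the last term is locally uniform in $t$. Squaring, integrating and letting $h\to0$ shows that $r^d-\Gamma r\to0$ in $L^2(0,T)$. Thus $\ell^d\to\ell$ in $L^1(0,T)$. These functions are monotone, so the convergence holds at each positive continuity point of $\ell$. This is part 1. Inserting it in (20) gives $\|r_t^d-\Gamma r_t\|\to0$ for every $t$ outside a deterministic null set.

**The predictor.** For such a $t$ we have $\|s_t^d-\hat s_t\|+\|X(\beta^d_t-\hat\beta_t)\|\to0$. If $\alpha=0$, take $t<T_*$ good, and choose $\varepsilon,\rho$ with $\mathbb P(|s_t|\ge1-\varepsilon)<\rho<\delta$. The empirical law of $\hat s_t$ converges to the law of $s_t$, so the additional hypothesis of Lemma 2 holds. Applying that lemma along almost surely convergent subsequences gives $\|\beta^d_t-\Lambda\beta_t\|\to0$ in probability. Part 2 now follows from the last assertion of Lemma 3. ∎

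### E.3 Proof of Corollary 1

1. The function $\ell$ is strictly decreasing on $(0,T_*)$. By Theorem 2, with probability tending to one, $\ell^d$ takes distinct values on any fixed finite grid of continuity points in $I$. The grid can be arbitrarily fine.

2. The set $\{\beta\ne0\}$ is open and the set $\{|s|=1\}$ is closed. The first is contained in the second along the process, and both have limiting probability $\rho_t$. The portmanteau theorem gives the convergence of the active fraction. For false activations, apply the same argument with the restriction $|\beta_j^\star|<\varepsilon$, where $\mathbb P(|B|=\varepsilon)=0$. Then let $\varepsilon\to0$, using the law of large numbers for the fraction of indices with $0<|\beta^\star_j|<\varepsilon$.

3. Suppose that the sums $\sum_i\|\beta_{t_{i+1}}-\beta_{t_i}\|$ were bounded over all increasing finite sequences in $I$ outside the exceptional null set. The associated variation function would be monotone, hence differentiable almost everywhere. This would give $\|\beta_{t+h}-\beta_t\|=O(h)$ at almost every $t$, contradicting Theorem 3(3). So these sums are unbounded. By Theorem 2, each of them is the limit of the corresponding sum for the finite network. ∎
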